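# One Null Vector Identifies the Causal Structure of Linear Cyclic Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Two observed variables that share $l$ latent confounders may be joined by no edge, one directed edge, or a cycle. A recent paper separates these cases in linear non-Gaussian models through the ranks of three cumulant matrices, using six matrix factorizations. We give a short proof that treats all graphs at once and covers the same cumulant orders. The three matrices arise from a single matrix by deleting its first column, its last column, or both. Polynomial interpolation shows that this matrix has one null vector up to scale, and each end entry of that vector vanishes exactly when one of the two edges is absent. The original statements omit non-degeneracy conditions without which they are false. We state these conditions and determine exactly what is required at the lowest cumulant order.

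## 1 Introduction

Non-Gaussian noise makes linear causal models identifiable well beyond what covariances allow (Shimizu et al., 2006), including in the presence of latent confounders (Hoyer et al., 2008) or feedback (Lacerda et al., 2008). The paper *Identification of Causal Relationships in Linear Cyclic Models with Latent Variables* (Anonymous, n.d.), called the source paper below, treats confounding and feedback together for a pair $X,Y$. Its main result, stated in its Theorems 1–3 and summarized in its Theorem 4, is that the ranks of three matrices $J$, $M_X$ and $M_Y$ determine the edges between $X$ and $Y$. With $l$ confounders, the matrices use cumulants of two orders $k_1<k_2$, where $k_1\ge l+2$ and $k_2\ge 2l+2$.

Several works obtain related criteria for acyclic models. Building on Cai et al. (2023) and Chen et al. (2024), Schkoda et al. (2024) find the generic ranks of stacked cumulant matrices for any number of confounders. They also recover causal effects as the roots of a polynomial. Chen et al. (2025) orient an edge through a Vandermonde factorization at the single order $2l+3$. Nath and Yuan (2026) apply Prony's method to cumulants. When they stack several orders, their Proposition 4.5 assumes that the stacked system has a unique solution. Identifiability from the entire distribution rests on overcomplete independent component analysis (Eriksson & Koivunen, 2004; Salehkaleybar et al., 2020), and Dai et al. (2026) characterize it with both cycles and latent variables. Those results do not give ranks at prescribed cumulant orders.

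The simplest earlier rank argument we know is the single-order factorization. It does not reach $k_2=2l+2$, where the block of order $k_2$ has only $l+1$ rows but the theorems assert rank $l+2$. This case matters because the source paper's algorithm is built on it, starting from orders 3 and 4.

Our proof computes one kernel and reads all the ranks from it. The kernel is spanned by the polynomial that vanishes on the columns of the mixing matrix. This annihilating polynomial goes back to Prony (1795) and Sylvester (1851), and stacked matrices of the kind we use appear in Schkoda and Drton (2023) and Schkoda et al. (2024). We add two steps: 1) all three rank criteria follow from the two end coefficients of the polynomial, so no graph needs its own calculation; 2) a short interpolation argument handles $k_2=2l+2$ under a condition that cannot be weakened. The proof of the rank criteria uses no matrix factorization, determinant or earlier identifiability theorem.

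## 2 Preliminary

### 2.1 Linear Non-Gaussian Model with Latent Variables

For $l\ge0$, the model is

$$
X=bY+\sum_{i=1}^{l}\lambda_{1i}L_i+E_X,\qquad Y=aX+\sum_{i=1}^{l}\lambda_{2i}L_i+E_Y. \tag{1}
$$

The $l+2$ *sources* $L_1,\dots,L_l,E_X,E_Y$ are independent, non-constant and non-Gaussian. The source paper assumes $|ab|<1$, and we need only $ab\ne1$. The edge $X\to Y$ is present when $a\neq0$, and $Y\to X$ is present when $b\ne0$. The *causal structure* is the set of these edges that are present.

Solving Eq. (1) gives $(X,Y)=\sum_s S_s v_s$, where $S_s$ runs over the sources. The *mixing vectors* $v_s=(p_s,q_s)$ are

$$
v_{L_i}=\frac{(\lambda_{1i}+b\lambda_{2i},\ \lambda_{2i}+a\lambda_{1i})}{1-ab},\qquad v_{E_X}=\frac{(1,a)}{1-ab},\qquad v_{E_Y}=\frac{(b,1)}{1-ab}. \tag{2}
$$

### 2.2 Cumulant

Let $C_{i,j}$ be the joint cumulant of $i$ copies of $X$ and $j$ copies of $Y$, and let $\kappa_k(s)$ be the $k$-th cumulant of $S_s$. Cumulants are multilinear and add over independent summands (Brillinger, 2001), so

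$$
C_{i,j}=\sum_s \kappa_{i+j}(s)\,p_s^{\,i}q_s^{\,j}. \tag{3}
$$

A *form* is a real homogeneous polynomial in $x,y$, possibly zero. We identify a form $F=\sum_{j=0}^{l+2}F_jx^{l+2-j}y^j$ with its coefficient vector $(F_0,\dots,F_{l+2})^\top$.

## 3 Intuition

Take $l=1$ and orders 3 and 4, and consider

$$
H=\begin{pmatrix}C_{3,0}&C_{2,1}&C_{1,2}&C_{0,3}\\ C_{4,0}&C_{3,1}&C_{2,2}&C_{1,3}\\ C_{3,1}&C_{2,2}&C_{1,3}&C_{0,4}\end{pmatrix}.
$$

The first three columns are $M_X$, the middle two are $J$, and the last three are $M_Y$ up to reordering. If the four columns satisfy just one linear relation, then a subset of them is dependent exactly when it contains every column used by that relation.

For example, let $X=L+E_X$ and $Y=X+L+E_Y$, with centered standard exponential sources ($\kappa_3=2$, $\kappa_4=6$). The mixing vectors are $(1,2)$, $(1,1)$ and $(0,1)$. The cubic vanishing on them is $(2x-y)(x-y)x=2x^3-3x^2y+xy^2$, and its coefficients give the relation:

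$$
\begin{pmatrix}4&6&10&20\\12&18&30&54\\18&30&54&108\end{pmatrix}\begin{pmatrix}2\\-3\\1\\0\end{pmatrix}=0 .
$$

The last coefficient is zero because $E_Y$ does not reach $X$. The relation therefore survives in $M_X$, which has rank 2. The first coefficient is nonzero because every source reaches $Y$, so $M_Y$ has rank 3.

## 4 Identifiability and Method

### 4.1 Identifiability

Fix integers $k_1<k_2$ with $k_1\ge l+2$ and $k_2\ge2l+2$. Define $H$ by

$$
H_{(k,i),\,j}=C_{k-i-j,\ i+j},\qquad k\in\{k_1,k_2\},\quad 0\le i\le k-l-2,\quad 0\le j\le l+2. \tag{4}
$$

The matrices in Eqs. (12)–(13) of the source paper are the following.

- $M_X$ is $H$ without its last column.
- $J$ is $H$ without its first and last columns.
- $M_Y$ is $M_X$ with $X$ and $Y$ exchanged. After the reordering $i\mapsto k-l-2-i$, $j\mapsto l+2-j$, it is $H$ without its first column.

We use four non-degeneracy conditions.

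- **(A1)** Each latent variable has nonzero total effects on $X$ and $Y$: $p_{L_i}q_{L_i}\neq0$.
- **(A2)** The mixing vectors are pairwise linearly independent.
- **(A3)** Each source has a finite moment of order $k_2$, and $\kappa_{k_2}(s)\ne0$.
- **(A4)** If $k_2=2l+2$, no form $h$ of degree $k_2-k_1$ satisfies $\kappa_{k_1}(s)=h(v_s)\,\kappa_{k_2}(s)$ for all $s$.

The source paper uses (A1)–(A3) inside its proofs, where it divides by mixing coefficients, takes the Vandermonde bases to be distinct, and inverts its matrix $N_2$. Condition (A4) is vacuous for $k_2\ge 2l+3$. For $k_2=2l+2$ it repairs the step after Eq. (24) of that paper, which infers the independence of $l+2$ rows from the independence of two of them and of the last $l+1$. Section 5 shows that none of the four conditions can be omitted.

**Lemma 1.** *Under (A2)–(A4), the kernel of $H$ is spanned by $P=\prod_s(q_sx-p_sy)$.*

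Under (A1), the first coefficient of $P$ vanishes exactly when $a=0$, and the last exactly when $b=0$. This gives Table 1 and the theorems, which we number as in the source paper.

*Table 1: Ranks under (A1)–(A4).*

| Structure | $\operatorname{rank}J$ | $\operatorname{rank}M_X$ | $\operatorname{rank}M_Y$ |
|---|---|---|---|
| no edge | $l$ | $l+1$ | $l+1$ |
| $X\to Y$ only | $l+1$ | $l+1$ | $l+2$ |
| $Y\to X$ only | $l+1$ | $l+2$ | $l+1$ |
| cycle | $l+1$ | $l+2$ | $l+2$ |

**Theorem 1.** *In model (1) under (A1)–(A4), both edges are absent if and only if $\operatorname{rank}J=l$.*

**Theorem 2.** *In model (1) under (A1)–(A4), the structure is the single edge $X\to Y$ if and only if $\operatorname{rank}M_X=l+1$ and $\operatorname{rank}M_Y=l+2$. The same holds with $X$ and $Y$ exchanged.*

**Theorem 3.** *In model (1) under (A1)–(A4), both edges are present if and only if $\operatorname{rank}J=l+1$ and $\operatorname{rank}M_X=\operatorname{rank}M_Y=l+2$.*

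**Theorem 4.** *The causal structure of model (1) is identifiable, in two senses.*

*(a) Under (A1)–(A4), it is determined by the three ranks.*

*(b) Among all models satisfying (A1), with any number of latent variables, it is determined by the distribution of $(X,Y)$.*

Part (a) is the statement that the source paper argues for. We include part (b) so that the bare identifiability claim carries no condition on cumulants. It is known in substance from the uniqueness theory of independent component analysis, and Appendix A.3 proves it by the classical differencing argument.

The next result shows that (A4) costs no generality.

**Proposition 1.** *Assume (A1)–(A3) and $k_2=2l+2$.*

1. *If there is no edge, the first row of Table 1 holds even without (A4).*
2. *If there is an edge and (A4) fails, the conclusion of Theorem 2 or of Theorem 3 is false.*
3. *With all other parameters fixed, (A4) fails only on a proper linear subspace of the vectors $(\kappa_{k_1}(s))_s$. Moreover, if $\kappa_{k_1}(L_i)\ne0$, then multiplying $(\lambda_{1i},\lambda_{2i})$ by $t\neq0$ violates (A4) for at most two values of $t$.*

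In particular, for each graph the ranks in Table 1 hold for almost all coefficients and source cumulants.

### 4.2 Method

For a given $l$, one computation replaces the three population rank tests. Find a nonzero solution of $HF=0$. Report $X\to Y$ if $F_0\ne0$, and report $Y\to X$ if $F_{l+2}\neq0$. Under (A1)–(A4), this returns the causal structure by Lemma 1 and Eq. (6) below.

## 5 Examples

Each case shows that the theorems fail if one condition is removed.

**[Case 1]: Without (A1).** Let $X=L+E_X$ and $Y=X-L+E_Y$, so that $Y=E_X+E_Y$. The same pair is produced by a model with no edge, confounder $E_X$, and noises $L$ and $E_Y$. No method can distinguish the two.

**[Case 2]: Without (A2).** Let $X=L_1+L_2+E_X$ and $Y=L_1+L_2+E_Y$. There is no edge, but all columns of $J$ coincide, so $\operatorname{rank}J\le1<l$.

**[Case 3]: Without (A3).** If the sources are symmetric and both orders are odd, then $H=0$.

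**[Case 4]: Without (A4).** Take $(k_1,k_2)=(3,4)$ and the stable cycle

$$
X=\tfrac12(Y+L)+E_X,\qquad Y=\tfrac12(X+L)+E_Y .
$$

The mixing vectors $(1,1)$, $(\frac43,\frac23)$ and $(\frac23,\frac43)$ all have coordinate sum 2. With centered standard exponential sources, (A1)–(A3) hold, but $h=(x+y)/6$ violates (A4). The first row of $H$ is one sixth of the sum of the other two. Hence $\operatorname{rank}M_X\le2$, although the source paper's Theorem 3 predicts 3.

Now keep the coefficients and use symmetric sources with $\kappa_4(E_X)=\kappa_4(E_Y)=9$ and $\kappa_4(L)=-16$, such as scaled Laplace and uniform variables. Then $h=0$ violates (A4), and $C_{3,1}=C_{1,3}=-C_{2,2}=16/9$. Thus $\operatorname{rank}J=1$, and the criterion of Theorem 1 reports no edge.

## 6 Conclusion

The rank criteria for edges, directions and cycles all express one linear relation among the columns of a cumulant matrix. The relation is the polynomial vanishing on the mixing vectors, and its two end coefficients record the two possible edges. Interpolation proves that the relation is unique throughout the source paper's range of orders, and it identifies the exceptional parameters at the lowest order. These are statements about population cumulants, and we make no claim about finite samples.

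## References

Anonymous. Identification of causal relationships in linear cyclic models with latent variables. Manuscript, n.d.

D. R. Brillinger. *Time Series: Data Analysis and Theory*. SIAM, 2001.

R. Cai, Z. Huang, W. Chen, Z. Hao, and K. Zhang. Causal discovery with latent confounders based on higher-order cumulants. *ICML*, 2023.

W. Chen, Z. Huang, R. Cai, Z. Hao, and K. Zhang. Identification of causal structure with latent variables based on higher order cumulants. *AAAI*, 2024.

W. Chen, L. Peng, Z. Huang, H. Dai, Z. Hao, R. Cai, and K. Zhang. Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711, 2025.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026. arXiv:2603.04780.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7), 2004.

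P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49(2), 2008.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44, 1939.

A. Nath and M. Yuan. Linear regression beyond covariance: Latent slope spectra from higher-order cumulants. arXiv:2610.17772, 2026.

G. R. de Prony. Essai expérimental et analytique. *Journal de l'École Polytechnique*, 1, 1795.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21, 2020.

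D. Schkoda and M. Drton. Goodness-of-fit tests for linear non-Gaussian structural equation models. arXiv:2311.04585, 2023.

D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

J. J. Sylvester. On a remarkable discovery in the theory of canonical forms and of hyperdeterminants. *Philosophical Magazine*, 2, 1851.

## A Proofs

Sections A.1 and A.2 contain the whole proof of the main result. Sections A.3 and A.4 prove the two supplementary statements.

### A.1 Proof of Lemma 1

*Proof.* We use Lagrange interpolation: *a form of degree $e$ can take arbitrary prescribed values on any set $T$ of at most $e+1$ mixing vectors.* Indeed, by (A2), for $v_s\in T$ the form

$$
(p_sx+q_sy)^{e+1-|T|}\prod_{v_r\in T,\ r\neq s}(q_rx-p_ry)
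$$

is nonzero at $v_s$ and zero on the rest of $T$. Linear combinations of these forms give any prescribed values.

By Eqs. (3) and (4), entry $(k,i)$ of $HF$ is $\sum_s\kappa_k(s)\,p_s^{k-l-2-i}q_s^{\,i}\,F(v_s)$. Hence $HF=0$ if and only if

$$
\sum_s\kappa_k(s)\,g(v_s)\,F(v_s)=0\quad\text{for } k\in\{k_1,k_2\}\text{ and all forms } g \text{ of degree } k-l-2. \tag{5}
$$

Since $P$ vanishes at every $v_s$, we have $HP=0$. Conversely, let $HF=0$. It suffices to show that $F$ vanishes at every $v_s$. Then $F$ is divisible by the $l+2$ pairwise non-proportional linear factors of $P$, and since it has degree $l+2$, it is a scalar multiple of $P$.

1\) *Suppose $k_2\ge2l+3$.* For $k=k_2$, the degree of $g$ is at least $l+1$. Choose $g$ equal to 1 at $v_s$ and 0 at the other mixing vectors. Eq. (5) becomes $\kappa_{k_2}(s)F(v_s)=0$, so $F(v_s)=0$ by (A3).

2\) *Suppose $k_2=2l+2$.* Put $d=k_2-k_1$, so that $1\le d\le l$. In Eq. (5), $g$ has degree $l-d$ for $k_1$ and degree $l$ for $k_2$.

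2.1) *$F$ vanishes at one mixing vector.* By (A3) and interpolation, choose a form $h$ of degree $d$ such that

$$
\delta_s:=\kappa_{k_1}(s)-h(v_s)\,\kappa_{k_2}(s)
$$

vanishes at $d+1$ chosen sources. By (A4), one of the remaining $l-d+1$ sources, say $r$, has $\delta_r\ne0$. Choose $g$ of degree $l-d$ equal to 1 at $v_r$ and 0 at the other remaining vectors. Subtracting Eq. (5) for $(k_2,hg)$ from Eq. (5) for $(k_1,g)$ gives

$$
0=\sum_s\delta_s\,g(v_s)F(v_s)=\delta_rF(v_r).
$$

Thus $F(v_r)=0$.

2.2) *$F$ then vanishes at all of them.* For $s\ne r$, choose $g$ of degree $l$ equal to 1 at $v_s$ and 0 at the $l$ vectors other than $v_r$ and $v_s$. Since $F(v_r)=0$, Eq. (5) becomes $\kappa_{k_2}(s)F(v_s)=0$. So $F(v_s)=0$ by (A3). $\square$

### A.2 Proof of Theorems 1–3 and 4(a)

*Proof.* The end coefficients of $P$ are $P_0=\prod_sq_s$ and $P_{l+2}=\prod_s(-p_s)$. By Eq. (2) and (A1),

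$$
P_0=0\iff a=0,\qquad P_{l+2}=0\iff b=0. \tag{6}
$$

Delete some columns of $H$. The null vectors of the resulting matrix correspond to the null vectors of $H$ that are zero in the deleted positions. By Lemma 1, its nullity is 1 if $P$ is zero in all those positions, and 0 otherwise. Therefore

$$
\begin{aligned}
\operatorname{rank}M_X&=l+2-\mathbf 1[b=0],\\
\operatorname{rank}M_Y&=l+2-\mathbf 1[a=0],\\
\operatorname{rank}J&=l+1-\mathbf 1[a=b=0].
\end{aligned}
$$

This is Table 1. Its four structures are exhaustive, and each rank condition in Theorems 1–3 holds in exactly the stated row. The rows are distinct, which gives Theorem 4(a). $\square$

### A.3 Proof of Theorem 4(b)

We follow the differencing argument of Darmois and Skitovich (see Kagan et al., 1973). We use one classical univariate result, the theorem of Marcinkiewicz (1939): *if the characteristic function of a real random variable equals the exponential of a polynomial near 0, then the variable is Gaussian or constant.*

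*Proof.* Suppose two models satisfying (A1) have the same distribution but different structures. After exchanging the models or the variables if necessary, $b=0$ in the first model and $b\ne0$ in the second. By Eq. (2) and (A1), the noise $E_Y$ of the first model has mixing vector $(0,1)$, and every other source of either model has $p_s\ne0$. Index these other sources by $s=1,\dots,N$.

Equate the two joint characteristic functions and take continuous logarithms vanishing at the origin. Near the origin,

$$
\psi(y)=\sum_{s=1}^N\pm\,\psi_s(p_sx+q_sy),
$$

where $\psi$ and $\psi_s$ are the log characteristic functions of $E_Y$ and $S_s$. The operator

$$
D_sG(x,y)=G(x-tq_s/p_s,\ y+t)-G(x,y)
$$

annihilates the $s$-th summand. On the left side it acts as $\Delta_t\psi(y)=\psi(y+t)-\psi(y)$. These operators commute, so applying all of them gives $\Delta_t^N\psi(y)=0$ for all sufficiently small $y$ and $t$.

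Convolve $\psi$ with a smooth approximate identity of small support. The smoothed function satisfies the same equation on a fixed smaller interval about 0. Dividing by $t^N$ and letting $t\to0$ shows that it is a polynomial of degree less than $N$ there. The continuous function $\psi$ is a uniform limit of these polynomials, so it is also such a polynomial. By Marcinkiewicz's theorem, $E_Y$ is Gaussian or constant, a contradiction. $\square$

### A.4 Proof of Proposition 1

*Proof.* Write $d=k_2-k_1$, so that $1\le d\le l$.

1\) If $a=b=0$, then $v_{E_X}=(1,0)$ and $v_{E_Y}=(0,1)$. A null vector of $J$, $M_X$ or $M_Y$, padded with zeros, is a null vector $F$ of $H$ with $F(1,0)=F_0=0$ or $F(0,1)=F_{l+2}=0$. So $F$ already vanishes at one mixing vector. Step 2.2 of Section A.1, which does not use (A4), shows that $F$ is a multiple of $P$. Since $HP=0$ and $P_0=P_{l+2}=0$, each of the three matrices has nullity 1.

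2\) If $h$ violates (A4), then Eq. (5) for $(k_1,g)$ coincides with Eq. (5) for $(k_2,hg)$. The $l+1$ rows of order $k_2$ therefore span the row space of $H$. Neither $M_X$ nor $M_Y$ can have rank $l+2$, whereas Theorems 2 and 3 require this of at least one of them when an edge is present.

3\) Forms of degree $d$ make up a space of dimension $d+1<l+2$. So the excluded vectors $(h(v_s)\kappa_{k_2}(s))_s$ form a proper subspace of $\mathbb R^{l+2}$.

For the second claim, the rescaling replaces $v_{L_i}$ by $tv_{L_i}$ and fixes the other $l+1$ mixing vectors. A nonzero form of degree $d\le l$ cannot vanish at all of those vectors. Thus at most one $h$ satisfies the equations in (A4) at the other sources, and it does not depend on $t$. The remaining equation is

$$
\kappa_{k_1}(L_i)=t^d\,h(v_{L_i})\,\kappa_{k_2}(L_i).
$$

Its left side is nonzero and $d\ge1$, so it has at most two real solutions $t$. $\square$
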